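# D-optimal Designs and Subdata for Logistic Regression with Many Bounded Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-based subdata selection for logistic regression imitates a design that is optimal when one covariate is unbounded. We study local D-optimality when all $m$ covariates are bounded. For every parameter value with a nonzero slope we give an explicit matrix $M^*$ whose determinant bounds that of every design, improving the known bound.

Suppose that the standardized slopes are independent draws from bounded densities on $[-1,1]$, multiplied by a scale between $m^{-1/2}$ and $m$, and that the decision boundary crosses the covariate box away from its two extreme corners. Outside an event of exponentially small probability, every D-optimal design then has information matrix $M^*$ up to a relative error $e^{-\Omega(m)}$. Each of its support points is exponentially close both to a vertex of the box and to one of two level sets of the linear predictor. The same holds for the $2^m$ factorial.

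We also give an efficiency guarantee for arbitrary slopes, which is useful when no single effect is dominant. For typical slopes and i.i.d. bounded covariates with atoms at both endpoints, we find the exponential rate of the full data size at which subdata reach the bound.

**Keywords:** Bounded design region, D-optimality, Factorial design, Local limit theorem, Subdata

## 1. Introduction

When a data set is too large to analyze, or its responses are too costly to collect, only some of its rows can be used. The information-based optimal subdata selection (IBOSS) strategy of [1] first determines the best design that the covariate ranges allow, and then looks for rows that resemble it. For linear regression the first step is classical. For logistic regression it is a design problem without a known general solution.

Cheng, Wang and Yang [2] avoided this problem by dropping the range restriction on one covariate. The optimal design is then known from [3] for two covariates and from [4] in general. It puts $m-1$ covariates at their extremes and uses the last one to hold the linear predictor at two values $\pm c^*$. In their discussion, the authors of [2] noted that the true range of the predictor should lead to a better bound and a different characterization, and they left these open.

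Existing results for restricted regions cover special cases; see [5] for a survey. [6] treated two nonnegative covariates. [7] obtained designs concentrated near a vertex, under conditions on the intensity function and the ranges. [8] solved the problem on a ball, where rotational symmetry reduces it to one dimension. For two-level factors, [9] gave optimality conditions and algorithms, and [10] gave analytic solutions in special cases. Numerical methods such as [11] search the region, at a cost that can grow exponentially with $m$. For subdata, [12] extended IBOSS to other nonlinear models, and [13] computes nearly optimal subdata from a given list of rows. We know of no earlier formula for the optimal information on a box with many unequal slopes of comparable size.

What does the optimal design look like when no covariate is free to adjust the predictor? We show that for typical slopes no free covariate is needed. The vertices that happen to lie very near two level sets are numerous and varied enough to reproduce all the required second moments. Specifically, this paper

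(i) gives an explicit bound for all ranges and parameters, and determines exactly when it improves the bound in [2];

(ii) proves that the bound solves the design problem with exponentially small error, for large $m$, typical slopes and a boundary away from the extreme corners, whether the factors are continuous, two-level or mixed;

(iii) gives an efficiency guarantee without those assumptions, which covers a predictor of constant sign when the individual effects are small;

(iv) determines, for typical slopes and i.i.d. covariates with atoms at their endpoints, how large the full data must be for subdata to reach the bound.

Several ingredients are borrowed. Relaxing moment matrices to positive semidefinite matrices is standard; see, for example, [14]. Our sampler is a form of rejective sampling, whose covariance was studied in [15]. Fourier analysis of near-solutions to random subset sums appears in [16], and our arithmetic condition resembles the least common denominator of [17]. The threshold in (iv) is of the type known for importance sampling [18]. The main new step is Lemma S.4, which turns moment estimates with polynomial error into moment matching with exponentially small error.

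Section 2 fixes notation and reviews the existing bound. Section 3 gives the characterization, the algorithm and their properties. Section 4 contains examples and computational costs, and Section 5 discusses limitations. The proofs are in the supplemental material.

## 2. Notations and Existing Methods

Consider logistic regression with an intercept and slopes $\beta_1,\dots,\beta_m$, and put $d=m+1$. Let $R_j>0$ be half the range of the $j$th covariate. After centering and scaling, each covariate vector $z$ lies in $[-1,1]^m$ and has linear predictor

$$c=a+b^Tz=\theta^Tf(z),\qquad f(z)=(1,z^T)^T,\quad \theta=(a,b^T)^T,\quad b_j=\beta_jR_j .$$

We assume $b\ne0$. As in Theorem 3.1 of [2], optimality is local, so $\theta$ is treated as given.

A design $\xi$ is a probability measure on the box. Its information matrix is

$$M(\xi)=E_\xi\{\Psi(c)f(z)f(z)^T\},\qquad \Psi(c)=\frac{e^c}{(1+e^c)^2}=\frac1{H(c^2)},\quad H(y)=2+2\cosh\sqrt y .$$

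The power series of $H$ shows that $H''\ge1/6$. We write $|\cdot|$ for the determinant and $\succeq$ for the Loewner order.

Subdata of size $k$ with empirical measure $\xi$ have information determinant $k^d|M(\xi)|\prod_jR_j^2$ in the original parameters. Conversely, draw $k\ge d$ independent points from any design $\xi$. By the Cauchy–Binet formula, their empirical measure has expected determinant

$$k^{-d}k(k-1)\cdots(k-m)\,|M(\xi)|\ \ge\ (1-m/k)^d|M(\xi)| .$$

Thus, for $k\gg m$, finding the best subdata bound based on the ranges amounts to maximizing $|M(\xi)|$.

### 2.1. The Existing Bound and Its Limitations

Let $c^*>0$ maximize $c^2\Psi(c)^d$. In the present notation, Theorem 3.1 of [2] reads

$$|M(\xi)|\le U_0=\frac{(c^*)^2\Psi(c^*)^d}{\max_jb_j^2}.$$

This bound ignores the intercept and all slopes but one. It can be attained only if one covariate outweighs all the others, and Section 4 shows that it can be too large by a factor exponential in $m$.

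## 3. Optimal Designs and Subdata on a Bounded Region

### 3.1. Characterization and the proposed algorithm

Let $\mathcal G$ consist of the positive semidefinite matrices $G=(G_{ij})_{0\le i,j\le m}$ with $G_{00}=1$ and all $G_{jj}\le1$. Define

$$U=\max_{G\in\mathcal G}\frac{|G|}{H(\theta^TG\theta)^d},\qquad \operatorname{eff}(\xi)=\Big(\frac{|M(\xi)|}{U}\Big)^{1/d}.$$

For a maximizer $G^*$, write

$$G^*=\begin{pmatrix}1&\mu^T\\ \mu&\Sigma+\mu\mu^T\end{pmatrix},\qquad r=\sqrt{\theta^TG^*\theta},\qquad M^*=\Psi(r)G^*,\qquad \gamma=\frac{dH'(r^2)}{H(r^2)}=\frac{d\tanh(r/2)}{2r}.$$

**Theorem 3.1.** *The maximizer $G^*$ is unique, and the following statements hold.*

*(i) There are $\lambda_1,\dots,\lambda_m\ge0$ such that $\Gamma(z)=d-\Psi(c)f(z)^T(M^*)^{-1}f(z)$ satisfies, on the box,*

$$\Gamma(z)=\Psi(c)\Big[d\{H(c^2)-H(r^2)-H'(r^2)(c^2-r^2)\}+H(r^2)\sum_j\lambda_j(1-z_j^2)\Big]\ge0. \tag{3.1}$$

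*If $M(\xi)$ is nonsingular and $\omega_0,\dots,\omega_m$ are the eigenvalues of $(M^*)^{-1}M(\xi)$, then*

$$\log\frac U{|M(\xi)|}=\sum_i(\omega_i-1-\log\omega_i)+E_\xi\Gamma\ \ge0. \tag{3.2}$$

*(ii) We have $U\le U_0$, with equality if and only if some $\ell$ satisfies*

$$b_\ell^2\ge(c^*)^2+a^2+\sum_{j\ne\ell}b_j^2. \tag{3.3}$$

*(iii) If (3.3) fails for every $\ell$, then the equations*

$$D_j+ub_j^2D_j^2=1,\qquad K=\frac1\gamma+\sum_jD_jb_j^2,\qquad r^2=\frac1\gamma+\frac u{\gamma^2},\qquad\text{where } u=\frac{a^2-K}{K^2}, \tag{3.4}$$

*have a positive solution $(r,K,D_1,\dots,D_m)$. With $D=\operatorname{diag}(D_j)$, any positive solution gives $\lambda_j=1/D_j$ and*

$$\mu=-\frac aKDb,\qquad \Sigma=D-\frac{Dbb^TD}K,\qquad U=\frac{\Psi(r)^d\prod_jD_j}{\gamma K}. \tag{3.5}$$

In particular, $\operatorname{eff}(\xi)$ is a lower bound on the D-efficiency of $\xi$. In case (iii), attaining $U$ requires every covariate to be at an extreme and the predictor to equal $\pm r$. We will show that these two demands are almost compatible under the following conditions.

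Fix $\kappa\in(0,1)$. Call $(a,b)$ **$\kappa$-regular with scale $\rho$** if $x=b/\rho$ satisfies

$$\|x\|_\infty\le1,\qquad \|x\|_2^2\ge\kappa m,\qquad |a|\le(1-\kappa)\|b\|_1 .$$

Thus a fixed fraction of the effects have comparable size, and the boundary $c=0$ stays away from the two corners where $c$ is extreme. Call $L\ge1$ a **resolution** if

$$\sum_j\sin^2(tx_j)\ge\kappa m/2\qquad\text{for all }1\le t\le L.$$

The value $L=1$ always qualifies. A large $L$ means that the slopes are not close to a coarse lattice.

For regular parameters with $m$ and $\|b\|_1$ large, Lemma S.1 gives $D_j=2/\{1+(1+4ub_j^2)^{1/2}\}$. Then (3.4) reduces to two scalar equations in $r$ and $K$. The algorithm below is intended for this case. It uses the acceptance function $w(s)=\{\sin(s/6)/(s/6)\}^6$.

**Stage 1:**

1. Solve (3.4) and put $\bar c=a+b^T\mu$.
2. Compute
$$\pi_\pm=\frac12\Big(1\pm\frac{\bar c}r\Big),\qquad \mu^\pm=\mu+(\pm r-\bar c)\frac{Db}{b^TDb}.$$

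**Stage 2, repeated for each design point:**

3. Set $p=\mu^\pm$ with probability $\pi_\pm$. Put $v_j=1-p_j^2$ and $\alpha_j=v_jx_j/\sum_iv_ix_i^2$.
4. Draw $z\in\{-1,1\}^m$ with independent coordinates and mean $p$. Put $S=x^T(z-p)$, and accept $z$ with probability $w(LS)$. Repeat this step until a draw is accepted.
5. Output
$$z'=p+\frac{z-p-S\alpha}{1+\tau},\qquad \tau=|S|\max_j\frac{|\alpha_j|}{1-|p_j|}. \tag{3.6}$$

The output lies in the box, because $|z_j-S\alpha_j+\tau p_j|\le1+\tau$. Its predictor is exactly $\pm r$, because $x^T\alpha=1$.

### 3.2. Asymptotic properties

**Theorem 3.2.** *There is $C=C(\kappa)$ with the following property. Let $(a,b)$ be $\kappa$-regular with $m\ge C$, $\|b\|_1\ge C$ and resolution $L\le e^{m/C}$.*

*(i) Some design on the box, supported where $|c|=r$, satisfies*

$$M(\xi)\succeq\Big(1-\frac C{mL}\Big)M^*.$$

*(ii) If also $\rho\ge m^{-1/2}$, the law $\xi$ of the output (3.6) has $\operatorname{eff}(\xi)\ge1-C/(mL)-C/m^2$.*

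Typical slopes have exponentially large resolution. This leads to the main result.

**Theorem 3.3.** *Let $x_1,\dots,x_m$ be independent, with densities on $[-1,1]$ bounded by $F$. There is $C=C(\kappa,F)$ such that, for $m\ge C$, the following holds with probability at least $1-e^{-m/C}$.*

*Take any $\rho\in[m^{-1/2},m]$, put $b=\rho x$, and take any $a$ with $|a|\le(1-\kappa)\|b\|_1$. Let $\mathcal X$ be any compact region with $\{-1,1\}^m\subseteq\mathcal X\subseteq[-1,1]^m$. Then every D-optimal design $\xi$ on $\mathcal X$ satisfies*

$$(1-e^{-m/C})M^*\preceq M(\xi)\preceq(1+e^{-m/C})M^*,$$

*and every support point of $\xi$ satisfies*

$$\big||c|-r\big|+\sum_j(1-|z_j|)\le e^{-m/C}.$$

The two predictor levels found in [3, 4] therefore survive when all covariates are bounded. However, the levels move from $\pm c^*$ to $\pm r$, their weights become $\pi_\pm$, and covariate $j$ is at its upper extreme with frequency $(1+\mu_j)/2$, all up to exponentially small errors. Allowing continuous factors gains almost nothing over two-level factors.

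The next result needs no regularity assumption.

**Theorem 3.4.** *There is an absolute constant $C$ such that, for all $m$, $a$ and $b\ne0$, some design on the box has*

$$\operatorname{eff}(\xi)\ge1-\frac C{\sqrt N},\qquad N=\frac{\max(1,\|b\|_1-|a|)}{\|b\|_\infty}.$$

The design is given explicitly in the proof. If $c$ is positive on the whole box, which is the example raised in [2], then $N=1/\|b\|_\infty$. In that case the bound is asymptotically sharp in D-efficiency whenever the individual effects tend to zero.

We now turn to data. Let the entries of the $n\times m$ covariate matrix be i.i.d. from a fixed law $P$ on $[-1,1]$, with atoms $P_\pm>0$ at $\pm1$. Binary, ordinal and clipped covariates are examples. Let $Q_p$ be the product law on the vertices with mean $p$, and put

$$J=\sum_{j=1}^m\sum_\pm\frac{1\pm\mu_j}2\log\frac{1\pm\mu_j}{2P_\pm}.$$

To select rows, fix $\varepsilon>0$ and carry out Step 4 by scanning rows not yet examined. Accept a row $z$ with probability

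$$w(LS)\,\Lambda(z)\,1\{\Lambda(z)\le1\},\qquad \Lambda=e^{-J-\varepsilon m/2}\,\frac{dQ_p}{dP^m}.$$

Omit Step 5. After Stage 1, this takes one pass and $O(nm)$ operations.

**Theorem 3.5.** *Let $m\to\infty$ along $\kappa$-regular parameters with $m^{-1/2}\le\rho\le m$ and resolution $L=m^{10}$.*

*(i) If $\log(n/k)\ge J+\varepsilon m$ and $k/(m\log m)\to\infty$, then with probability tending to one the scan returns $k$ rows, and their efficiency $\operatorname{eff}$ tends to one in probability.*

*(ii) If $\log(n/k)\le J-\varepsilon m$, there is $\eta>0$ such that, with probability tending to one, all subdata of size $k$ have $\operatorname{eff}\le1-\eta$.*

## 4. Examples and Computational Costs

### 4.1. Equal slopes

Take $b_j=1$ and $a=\vartheta m$, with $0\le\vartheta<1$ fixed. By symmetry and the proof of Lemma S.1, we have $\mu_j\to-\vartheta$, $D_j\to1-\vartheta^2$ and $r\to0$. Hence

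$$U^{1/d}\to(1-\vartheta^2)/4,\qquad\text{whereas}\qquad U_0^{1/d}\to1/4 .$$

At $\vartheta=0.9$ the earlier bound overstates the information per parameter by a factor greater than five.

This example also shows that an arithmetic condition is needed. If $\vartheta=0$ and $m$ is odd, every point of the box has $|c|+\sum_j(1-z_j^2)\ge1$. By (3.2) and (S.4), every design then has $\operatorname{eff}\le1-1/(Cm)$ for large $m$. So the order of the error in Theorem 3.2 cannot be improved at $L=1$.

### 4.2. Computational costs

By Lemma S.2, Step 4 takes an expected $O(L\sqrt m)$ draws. Under the assumptions of Theorem 3.2(ii) with $L=m$, we can thus sample from a design of efficiency $1-O(m^{-2})$ at an expected cost of $O(m^{5/2})$ per point. Much higher accuracy requires solving a number partitioning problem.

**Theorem 4.1.** *Let $x$ be as in Theorem 3.3, and take $a=0$ and $b=2^mx$. There is $C=C(F)$ such that, for $m\ge C$, the following holds with probability at least $1-e^{-m/C}$. Every design on the box with D-efficiency at least $1-\varepsilon$, where $\varepsilon\le m^{-2}$, has a support point whose nearest vertex $\hat z$ satisfies*

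$$|x^T\hat z|\le Cm\varepsilon+e^{-m/C}.$$

Assuming subexponential worst-case hardness of approximate lattice problems, [19] showed that no polynomial-time algorithm finds signs with $|x^T\hat z|\le\sqrt m\,2^{-(\log m)^{3+\delta}}$ for random $x$ and fixed $\delta>0$. Their result allows uniform entries on $[0,1]$. Under that assumption, a design of D-efficiency $1-2^{-(\log m)^4}$ cannot be listed in polynomial time for these instances, although (3.5) gives the optimal information far more accurately.

## 5. Discussion

For many covariates, typical slopes and a boundary away from the extreme corners, two scalar equations determine the D-optimal information up to an exponentially small error. The same equations serve for continuous and two-level factors.

The proofs of Theorems 3.1 and 3.2 use only that $H$ is smooth and convex and that $rH'(r^2)/H(r^2)$ is positive and increasing. For the probit link, Owen's integral [20] gives

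$$H(y)=2\int_0^1\frac{e^{y(1-t^2)/2}}{1+t^2}\,dt,$$

which is increasing and log-convex. These two theorems therefore also hold for probit regression, with $\gamma=dH'(r^2)/H(r^2)$.

The results have limitations. The constants are not evaluated, no simulations are reported, and the cost of estimating $\theta$ is not studied. The bound can also be loose when strong effects confine the design to a corner. For $b_j=\rho$ and $a=m\rho$, Hadamard's inequality gives $|M(\xi)|\le\rho^{-2m}$. Yet the member of $\mathcal G$ with means $\rho^{-1}-1$, variance $\rho^{-2}$ along $b$ and variance $\rho^{-1}$ orthogonal to $b$ shows that $U$ is at least of order $\rho^{-m-1}$ as $\rho\to\infty$. A sharp formula for that regime is not obtained here.

---

# Supplemental Material

## 1. Theorems and Proofs

The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the Euclidean or operator norm, the Frobenius norm and the nuclear norm. For a matrix, $\|A\|_1=\sum_{i,j}|A_{ij}|$. Unless stated otherwise, $C$ and the implied constants depend only on $\kappa$, and $C$ may change from line to line.

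### 1.1. Proof of Theorem 3.1

The set $\mathcal G$ is compact and contains the identity, so a positive definite maximizer exists. Its Lagrange conditions are

$$(G^*)^{-1}=\operatorname{diag}(\lambda_0,\dots,\lambda_m)+\gamma\theta\theta^T,\qquad \lambda_j\ge0,\quad\lambda_j(1-G^*_{jj})=0\quad(j\ge1). \tag{S.1}$$

Let $G^*\in\mathcal G$ be any positive definite solution of (S.1). Multiplying by $G^*$ and taking traces gives $\sum_{j=0}^m\lambda_j+\gamma r^2=d$. Hence, for $G\in\mathcal G$ and $y=\theta^TG\theta$,

$$d-\frac{\operatorname{tr}\{(M^*)^{-1}G\}}{H(y)}=\frac{d\{H(y)-H(r^2)-H'(r^2)(y-r^2)\}+H(r^2)\sum_{j\ge1}\lambda_j(1-G_{jj})}{H(y)} .$$

The right side is nonnegative because $H$ is convex. The arithmetic–geometric mean inequality now gives $|G/H(y)|\le|M^*|$, with equality only for $G=G^*$. So (S.1) characterizes the unique maximizer.

Taking $G=f(z)f(z)^T$ proves (3.1). Integrating gives $E_\xi\Gamma=d-\sum_i\omega_i$, which is (3.2).

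For (ii), let $b_\ell^2$ be maximal. Change coordinates from $f$ to $(1,(z_j)_{j\ne\ell},c)$. Hadamard's inequality gives $b_\ell^2|G|\le\theta^TG\theta$, so $U\le U_0$. Equality requires the transformed matrix to be $\operatorname{diag}(1,\dots,1,(c^*)^2)$. The corresponding $G$ has

$$G_{\ell\ell}=b_\ell^{-2}\Big\{(c^*)^2+a^2+\sum_{j\ne\ell}b_j^2\Big\},$$

so it belongs to $\mathcal G$ exactly when (3.3) holds.

For (iii), suppose that $\lambda_\ell=0$ for some $\ell\ge1$. Invertibility in (S.1) forces $b_\ell\ne0$. The same change of coordinates turns $G^*$ into the diagonal matrix with entries $1/\lambda_j$ for $j\ne\ell$, and $1/\gamma$. By (S.1) these $\lambda_j$ equal one. Also $\gamma r^2=1$, which is the equation defining $c^*$. Thus (3.3) holds.

If (3.3) fails, we may therefore put $D_j=1/\lambda_j$, and all $G^*_{jj}$ equal one. By block inversion, the matrix equation in (S.1) is equivalent to

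$$\Sigma^{-1}=D^{-1}+\gamma bb^T,\qquad \Sigma^{-1}\mu=-\gamma ab .$$

The Sherman–Morrison formula yields (3.5), together with

$$\bar c=\frac a{\gamma K},\qquad b^T\Sigma b=\frac1\gamma-\frac1{\gamma^2K}. \tag{S.2}$$

The conditions $\Sigma_{jj}+\mu_j^2=1$ and $r^2=\bar c^2+b^T\Sigma b$ then become (3.4). All these steps are reversible. ∎

We record three consequences. With $\bar c=a+b^T\mu$ and $T=\sum_j|b_j|(1-|\mu_j|)$,

$$T=\|b\|_1-|a|+|\bar c|,\qquad \gamma|\bar c|\,T\le m,\qquad \gamma r^2\le1+\gamma\bar c^2. \tag{S.3}$$

In case (iii), the first and third follow from (3.5) and (S.2). For the second, use $1-|\mu_j|\le\Sigma_{jj}\le D_j$ and $\gamma|\bar c|D_j|b_j|=|\mu_j|\le1$. In case (3.3), all three hold because $\bar c=0$, $\gamma r^2=1$, $\mu_\ell=-a/b_\ell$, and the other $\mu_j$ vanish.

### 1.2. Proof of Theorem 3.2

The assumptions of the theorem are in force throughout this subsection.

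**Lemma S.1.** *We have $1/C\le D_j\le2$, $1-\mu_j^2=D_j+O(1/m)$, $r\le1$ and $\|\mu^\pm-\mu\|_\infty\le C/\|b\|_1$. Moreover $D_j=2/\{1+(1+4ub_j^2)^{1/2}\}$, and on the box*

$$\Gamma(z)\ge C^{-1}\min\Big\{1,\ (c^2-r^2)^2+\sum_j(1-z_j^2)\Big\}. \tag{S.4}$$

*Proof.* Regularity excludes (3.3) for large $m$ and gives $\kappa m\rho\le\|b\|_1\le m\rho$. By (S.3),

$$\gamma|\bar c|\le\frac m{\kappa\|b\|_1}\le\frac1{\kappa^2\rho}.$$

Since $u\le(\gamma\bar c)^2$, equation (3.4) gives $1\le D_j+\kappa^{-4}D_j^2$. Thus $D_j\ge1/C$.

Next, $1\ge\Sigma_{jj}\ge(D_j/K)\sum_{i\ne j}D_ib_i^2$, so $D_jb_j^2/K\le C/m$. Hence $1-\mu_j^2=\Sigma_{jj}=D_j\{1-O(1/m)\}$, and $D_j\le2$. As $u\ge-1/K$, we also have $1+2ub_j^2D_j>0$, which identifies the root of the quadratic in (3.4).

By (S.3) and $|\bar c|\le r$, we have $\gamma r\le1/r+Cm/\|b\|_1$. If $r>1$, the left side is at least $d/C$, which is impossible for large $m$ and $\|b\|_1$. So $r\le1$. The bound on $\mu^\pm-\mu$ follows from $b^TDb\ge m\rho^2/C$.

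For $|c|\le2$, inequality (S.4) follows from (3.1), $H''\ge1/6$ and $\lambda_j\ge1/2$. For $y\ge4$ and $r\le1$, the ratio $\{H(y)-H(r^2)-H'(r^2)(y-r^2)\}/H(y)$ is continuous and positive, and it tends to one uniformly in $r$ as $y\to\infty$. It is therefore bounded below, which covers $|c|>2$. ∎

Consequently $\|\mu^\pm\|_\infty\le1-\delta_0$ for some $\delta_0=\delta_0(\kappa)\in(0,1)$. Put $\delta=\delta_0^2/32$.

A **block law** is a law on $\{-1,1\}^m$ made of independent blocks of one or two coordinates, in which each block takes each of its values with probability at least $\delta$. For such a law put

$$V=\operatorname{Cov}(z),\qquad S=x^T(z-Ez),\qquad \sigma^2=x^TVx\asymp m,\qquad \tilde E(\cdot)=\frac{E\{\,\cdot\;w(LS)\}}{Ew(LS)}.$$

**Lemma S.2.** *For a block law, $Ew(LS)\asymp1/(L\sqrt m)$. If $g$ and $g'$ are uniformly bounded, mean-zero functions of two different blocks, then*

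$$\tilde Eg=O(m^{-1}),\qquad \tilde E(gg')=-\frac{E(gS)E(g'S)}{\sigma^2}+O(m^{-3/2}).$$

*The same conclusions hold with $(1+s^2)w(s)$ in place of $w(s)$.*

*Proof.* Either kernel has the form $\int_{-1}^1\hat w(t)e^{its}dt$ with $\hat w(0)>0$. The function $\hat w$ is Lipschitz, since the kernel has a finite first absolute moment. For any function $h$ of $z$,

$$L\,E\{h\,w(LS)\}=\int_{-L}^L\hat w(t/L)\,E(he^{itS})\,dt. \tag{S.5}$$

Let $S_B$ be the contribution of block $B$ to $S$, with characteristic function $\varphi_B$ and an independent copy $S_B'$. Considering pairs of block values that differ in one coordinate gives

$$1-|\varphi_B(t)|^2=E\{1-\cos t(S_B-S_B')\}\ge2\delta^2\sum_{j\in B}\sin^2(tx_j).$$

For $|t|\le L$ we have $\sum_j\sin^2(tx_j)\ge\kappa m\min(t^2,1)/2$. So a product of all but at most two of the $\varphi_B$ has modulus at most $C\exp\{-m\min(t^2,1)/C\}$. For $h\in\{1,g,gg'\}$, the range $|t|>m^{-2/5}$ therefore contributes

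$$O\big(e^{-m^{1/5}/C}+Le^{-m/C}\big)$$

to (S.5). This is $O(m^{-2})$ when the constant in the theorem is large enough.

On the remaining range, each such product equals $e^{-\sigma^2t^2/2}\{1+O(t^2+m|t|^3)\}$. Also $\hat w(t/L)=\hat w(0)+O(|t|)$, and $E(ge^{itS_B})=itE(gS)+O(t^2)$ when $g$ is a function of block $B$. After division by $\sqrt{2\pi}\,\hat w(0)/\sigma$, the integrals for $h=1$, $g$ and $gg'$ are respectively

$$1+O(m^{-1/2}),\qquad O(m^{-1}),\qquad -E(gS)E(g'S)/\sigma^2+O(m^{-3/2}).$$

In the second integral the leading term vanishes because it is odd in $t$. Taking ratios proves the lemma. ∎

**Lemma S.3.** *Suppose that $|\alpha_j|\le C/m$ and $0\le x_j\alpha_j\le1/4$ for all $j$. Then the system*

$$(1-2x_i\alpha_i)q_i+x_i\alpha^Tq=h_i,\qquad i=1,\dots,m,$$

*has a unique solution, and $\|q\|_1\le C\|h\|_1$ and $\|q\|_\infty\le C\|h\|_\infty$.*

*Proof.* Solving for $q_i$ in terms of $\alpha^Tq$ and summing gives

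$$\alpha^Tq\,\Big(1+\sum_i\frac{x_i\alpha_i}{1-2x_i\alpha_i}\Big)=\sum_i\frac{\alpha_ih_i}{1-2x_i\alpha_i}.$$

Thus $|\alpha^Tq|\le C\|h\|_1/m$. Substituting back gives both bounds. ∎

Fix $p$ with $\|p\|_\infty\le1-\delta_0$. Define $v$ and $\alpha$ as in Step 3, and put $\sigma_p^2=\sum_jv_jx_j^2$. This $\alpha$ satisfies the assumptions of Lemma S.3.

**Lemma S.4.** *There is $\varepsilon_0=\varepsilon_0(\kappa)>0$ with the following property. Let $\Omega$ be symmetric, with*

$$\Omega x=0,\qquad \Omega_{jj}=v_j,\qquad |\Omega_{ij}+\sigma_p^2\alpha_i\alpha_j|\le\varepsilon_0/m\quad(i\ne j).$$

*Then some random point $z'$ of the box satisfies $x^Tz'=x^Tp$ and*

$$\|E(z'-p)\|+\|E(z'-p)(z'-p)^T-\Omega\|\le C/(mL).$$

*Proof.* The proof is by duality. We reduce an arbitrary quadratic test function to a normal form, and then find a block law under which the normal form has a large enough mean.

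*Step 1: reduction to test functions.* Consider block laws with mean $p+\eta$, where $x^T\eta=0$ and $\|\eta\|\le1$. For these laws $S=x^T(z-p)$. Put

$$y=z-p-S\alpha=(I-\alpha x^T)(z-p),$$

and note that $\|\alpha x^T\|\le C$. Under the second kernel of Lemma S.2, the second moments of $z-Ez$ are $O(1)$ within blocks and $O(1/m)$ between blocks. Therefore

$$\tilde E(1+L^2S^2)\le C,\qquad \big\|\tilde E\{(1+L^2S^2)yy^T\}\big\|\le C. \tag{S.6}$$

In (3.6) we have $z'-p=y/(1+\tau)$ and $\tau\le C|S|/m\le C(1+L^2S^2)/(mL)$. By (S.6), replacing $y$ with $z'-p$ changes the mean vector and the second moment matrix by at most $C/(mL)$ in norm.

It thus suffices to find a mixture of the reweighted laws under which the moments of $y$ are within $C/(mL)$ of $(0,\Omega)$. By the separation theorem, this follows if, for every symmetric $A$ and every vector $g$, one of the laws satisfies

$$\tilde E(y^TAy+g^Ty)\ge\operatorname{tr}(A\Omega)-C\|A\|_*/(mL). \tag{S.7}$$

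*Step 2: a normal form.* Apply Lemma S.3 with $h_i=\sum_{j\ne i}A_{ij}\alpha_j$. Put $\Delta_j=A_{jj}-2x_jq_j$ and

$$A'=A-xq^T-qx^T-\operatorname{diag}(\Delta_j).$$

Then $A'$ has zero diagonal and $A'\alpha=0$. Since $\|q\|_1\le C\|A\|_1/m\le C\|A\|_*$, we also have $\sum_j|\Delta_j|\le C\|A\|_*$.

Write $y_j^2=v_j-2p_jy_j+e_j$, where $e_j=(z_j-S\alpha_j)^2-1$. By (S.6), $\tilde E|e_j|\le C/(mL)$. Let $g'$ be the vector with entries $g_j-2\Delta_jp_j$, minus the multiple of $x$ that makes $\alpha^Tg'=0$. As $x^Ty=0$ and $\Omega x=0$,

$$y^TAy+g^Ty-\operatorname{tr}(A\Omega)=(z-p)^TA'(z-p)+g'^T(z-p)-\operatorname{tr}(A'\Omega)+\sum_j\Delta_je_j .$$

The last sum accounts for the error in (S.7). Because $\alpha^TA'\alpha=0$ and $A'$ has zero diagonal, $\operatorname{tr}(A'\Omega)\le\varepsilon_0\|A'\|_1/m$. It remains to find a law with

$$\tilde E\{(z-p)^TA'(z-p)+g'^T(z-p)\}\ge\varepsilon_0\|A'\|_1/m. \tag{S.8}$$

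*Step 3: choice of the law.* Take

$$\eta=m^{-7/8}(I-\alpha x^T)\operatorname{sgn}(g'),\qquad \tilde p=p+\eta.$$

Then $x^T\eta=0$, $\|\eta\|_\infty\le Cm^{-7/8}$ and $g'^T\eta=m^{-7/8}\|g'\|_1$. Split the coordinates into pairs, leaving one single if $m$ is odd. Give the single coordinate its mean from $\tilde p$. Give each pair $i\sim j$ the probabilities

$$\tfrac14\{(1+\tilde p_iz_i)(1+\tilde p_jz_j)+2\varepsilon_0\operatorname{sgn}(A'_{ij})z_iz_j\}.$$

For $\varepsilon_0\le\delta_0^2/16$ and large $m$, this is a block law with mean $\tilde p$. The constants of Lemma S.2 do not depend on $\varepsilon_0$. That lemma gives

$$\tilde E\,g'^T(z-p)\ge(m^{-7/8}-C/m)\|g'\|_1\ge0$$

and, for $i\ne j$,

$$\tilde E(z_i-p_i)(z_j-p_j)=\{2\varepsilon_0\operatorname{sgn}(A'_{ij})+O(1/m)\}1\{i\sim j\}-\frac{(Vx)_i(Vx)_j}{\sigma^2}+O(m^{-3/2}).$$

Here $Vx=\sigma_p^2\alpha+\zeta$, with $\|\zeta\|_\infty\le3\varepsilon_0$ for large $m$. Since $A'\alpha=0$,

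$$(Vx)^TA'(Vx)=\zeta^TA'\zeta\le9\varepsilon_0^2\|A'\|_1 .$$

In a uniformly random pairing, any two given coordinates are paired with probability $1/m$ or $1/(m-1)$. The average over pairings of the left side of (S.8) is therefore at least

$$(2\varepsilon_0-C\varepsilon_0^2-Cm^{-1/2})\|A'\|_1/m .$$

Choose $\varepsilon_0$ small and then $m$ large. Some pairing then satisfies (S.8). ∎

**Proof of part (i).** We split $G^*$ between the two levels. Put

$$\Sigma^\circ=D-\frac{Dxx^TD}{x^TDx},\qquad \chi_j^\pm=1-(\mu_j^\pm)^2-\Sigma^\circ_{jj},\qquad \varepsilon_1=\frac1m+\frac1{\|b\|_1}.$$

Then $\Sigma^\circ x=0$, and $\Sigma^\circ\succeq I/C$ on $x^\perp$. The latter holds because $h^T\Sigma^\circ h=\min_t(h-tx)^TD(h-tx)$. From (3.5) and (S.2),

$$\sum_\pm\pi_\pm\mu^\pm=\mu,\qquad \Sigma^\circ+\sum_\pm\pi_\pm(\mu^\pm-\mu)(\mu^\pm-\mu)^T=\Sigma. \tag{S.9}$$

Hence $\sum_\pm\pi_\pm\chi^\pm=0$. Lemma S.1 gives $\|\chi^\pm\|_\infty\le C\varepsilon_1$.

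For a vector $\chi$, apply Lemma S.3 with $\alpha^\circ=x/\|x\|^2$ in place of $\alpha$ and with $h_i=\chi_ix_i$. Let $B(\chi)$ have diagonal $\chi$ and off-diagonal entries $-(\alpha_i^\circ q_j+q_i\alpha_j^\circ)$. This matrix is linear in $\chi$, it satisfies $B(\chi)x=0$, and its off-diagonal entries are $O(\|\chi\|_\infty/m)$.

Set $\Omega^\pm=\Sigma^\circ+B(\chi^\pm)$. For $p=\mu^\pm$ we have $v_j=D_j+O(\varepsilon_1)$, so

$$\Omega^\pm x=0,\qquad\Omega^\pm_{jj}=v_j,\qquad\Omega^\pm_{ij}=-\sigma_p^2\alpha_i\alpha_j+O(\varepsilon_1/m)\quad(i\ne j). \tag{S.10}$$

When $m$ and $\|b\|_1$ are large, Lemma S.4 applies, and $\Omega^\pm\succeq I/C$ on $x^\perp$.

Let $G^\pm$ be the moment matrix corresponding to mean $\mu^\pm$ and covariance $\Omega^\pm$. By (S.9) and the linearity of $B$,

$$G^*=\pi_+G^++\pi_-G^- .$$

Lemma S.4 supplies a law $\xi_\pm$ on the level $c=\pm r$. Under it, $(1,z'-p)$ lies in $\mathbb R\times x^\perp$ and has second moment matrix within $C/(mL)$ of $\operatorname{diag}(1,\Omega^\pm)$. The latter matrix is at least $I/C$ on that subspace. Therefore

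$$E_{\xi_\pm}ff^T\succeq\{1-C/(mL)\}G^\pm .$$

Since $\Psi(c)=\Psi(r)$ on both levels, $\xi=\pi_+\xi_++\pi_-\xi_-$ proves (i).

**Proof of part (ii).** Now $\varepsilon_1=O(m^{-1/2})$. Apply Lemma S.2 to the product law with mean $p=\mu^\pm$. By (S.10), the accepted vector $z-p$ has mean $O(m^{-1/2})$ in norm, and its second moment matrix is within $O(m^{-1/2})$ of $\Omega^\pm$ in Frobenius norm. The same holds for $y$, because $(I-\alpha x^T)\Omega^\pm=\Omega^\pm$. By Step 1 of Lemma S.4, it also holds for $z'-p$.

We may thus write $G^\pm=W_\pm W_\pm^T$ so that the moment matrix of the output on level $\pm r$ is $W_\pm(I+\Delta_\pm)W_\pm^T$, with $\|\Delta_\pm\|_F\le Cm^{-1/2}$. As $\pi_\pm G^\pm\preceq G^*$,

$$\Big\{\sum_i(\omega_i-1)^2\Big\}^{1/2}\le\|\Delta_+\|_F+\|\Delta_-\|_F\le Cm^{-1/2}. \tag{S.11}$$

The sum in (3.2) is therefore $O(1/m)$. Also, (3.6) and (S.6) give

$$\tilde E\|z'-z\|_1\le C\tilde E|S|\le C/L. \tag{S.12}$$

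Since $|c|=r$ on the support, $E_\xi\Gamma=\sum_j\lambda_jE_\xi(1-z_j^2)\le C/L$. Now (3.2) proves (ii). ∎

### 1.3. Proofs of Theorems 3.3 and 4.1

Here constants may also depend on $F$. For $t\ge1$ and $0<\eta<1$, the set $\{s\in[-1,1]:|\sin ts|\le\eta\}$ has length at most $9\eta$. After decreasing $\kappa$ in terms of $F$, we therefore have $E\sin^2(tx_j)\ge2\kappa$ for all $t\ge1$. Hoeffding's inequality gives

$$\Pr\Big\{\sum_j\sin^2(tx_j)<\kappa m\Big\}\le e^{-2\kappa^2m}.$$

The sum is $m$-Lipschitz in $t$. Take a union bound over a grid of spacing $\kappa/2$ in $[1,e^{\kappa^2m}]$ that contains $1$. With probability at least $1-e^{-m/C}$, we get $\|x\|^2\ge\kappa m$, and $e^{\kappa^2m}$ is a resolution. On this event Theorem 3.2 applies with $L=e^{m/C}$.

Suppose that $\rho\le m$. In (S.1) we have $\lambda_0\le d$, $\lambda_j\le C$ and $\gamma\le d/4$, so $\|(M^*)^{-1}\|\le Cm^5$. The map $z\mapsto\Psi(c)ff^T$ is $Cm^2$-Lipschitz from the $\ell_1$ norm to the operator norm. So if $\xi'$ is obtained by moving the points of $\xi$ an expected $\ell_1$ distance at most $C/L$, then

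$$\big\|(M^*)^{-1/2}\{M(\xi')-M(\xi)\}(M^*)^{-1/2}\big\|\le Cm^7/L. \tag{S.13}$$

The diagonal entries in Theorem 3.2(i) show that its design has $E_\xi\sum_j(1-|z_j|)\le C/L$. Round each of its points to a nearest vertex. By (S.13), the resulting design on $\{-1,1\}^m$ has $\log(U/|M|)\le e^{-m/C}$. The same bound then holds for every D-optimal design on $\mathcal X$. By (3.2), all its eigenvalues $\omega_i$ are within $e^{-m/C}$ of one, which is the first claim.

The equivalence theorem [21] states that $\Psi(c)f^TM(\xi)^{-1}f=d$ at every support point of a D-optimal design. By the first claim, $\Gamma(z)\le de^{-m/C}$ at these points. Inequality (S.4), together with $(|c|-r)^2\le|c^2-r^2|$, completes the proof of Theorem 3.3.

For Theorem 4.1, Theorem 3.2(i) and (3.2) give $E_\xi\Gamma\le C(m\varepsilon+1/L)$. By (S.4), some support point has $|c|\le2$ and $\sum_j(1-|z_j|)\le C(m\varepsilon+1/L)$. Its nearest vertex satisfies

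$$|x^T\hat z|\le2^{1-m}+C(m\varepsilon+1/L).\qquad∎$$

### 1.4. Proof of Theorem 3.4

All constants here are absolute, and we may assume that $N\ge16$. For any law $\nu$ on the box, the design $\xi\propto\nu/\Psi$ has

$$|M(\xi)|=\frac{|\operatorname{Cov}_\nu(z)|}{\{E_\nu\Psi(c)^{-1}\}^d}. \tag{S.14}$$

Put $\rho=\|b\|_\infty$, $V=\operatorname{diag}(1-\mu_j^2)$ and $\sigma^2=b^TVb$. With $T$ as in (S.3), we have $T^2/m\le\sigma^2\le2\rho T$. Hadamard's inequality and $|\bar c|\le r$ give

$$U\le\Psi(\bar c)^d|\Sigma|\le\Psi(\bar c)^d|V|. \tag{S.15}$$

Draw $z$ from $Q_\mu$, and in this proof put $S=b^T(z-\mu)$. Bernstein's inequality gives $Ee^{|S|/(\sigma+\rho)}\le C$. By convexity,

$$Ee^{\chi|S|}\le1+C\chi(\sigma+\rho)\qquad\text{whenever }0\le\chi(\sigma+\rho)\le1. \tag{S.16}$$

We also use $\Psi(c)^{-1}\le e^{|c-\bar c|}\Psi(\bar c)^{-1}$.

*Case $T\le1$.* By (S.3), $\rho=1/N$, so $\sigma^2\le2/N$. Taking $\nu=Q_\mu$ and $\chi=1$ in (S.14)–(S.16) proves the claim.

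*Case $T>1$.* By (S.3), $T\ge N\rho$. Hence $N\le m$ and $\rho\le\sqrt m\,\sigma$. Put

$$\chi=\min\Big\{1,\frac1{d(\sigma+\rho)}\Big\},\qquad \alpha_j=\frac{\operatorname{sgn}(b_j)(1-|\mu_j|)}T,\qquad \tau=\frac{|S|}T .$$

Let $\nu$ be the law of

$$z'=\mu+\frac{\{I-(1-\chi)\alpha b^T\}(z-\mu)}{1+\tau}.$$

As in (3.6), this point lies in the box. Its predictor is $\bar c+\chi S/(1+\tau)$, so (S.16) gives $E_\nu\Psi(c)^{-1}\le(1+C/d)/\Psi(\bar c)$.

The vector $g=V^{-1/2}(z-\mu)$ has mean zero and identity covariance. Put $B=E\{gg^T/(1+\tau)\}$. Regression on $g$ gives $\operatorname{Cov}\{g/(1+\tau)\}\succeq B^2$. For each unit eigenvector $h$ of $B$, Jensen's inequality with weights $(h^Tg)^2$ gives $\log h^TBh\ge-E\{\tau(h^Tg)^2\}$. Summing over an eigenbasis and using $E(g_j^2|S|)\le\sigma+2\rho$, we obtain

$$\log|B|\ge-m(\sigma+2\rho)/T\ge-Cm/\sqrt N .$$

The matrix $I-(1-\chi)\alpha b^T$ has determinant $\chi$. So (S.14) yields

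$$|M(\xi)|\ge C^{-1}\chi^2e^{-Cm/\sqrt N}\,\Psi(\bar c)^d|V|. \tag{S.17}$$

We claim that $|\Sigma|\le Cd^4\chi^2|V|$. If $\sigma\le\sqrt m$, then $\chi^{-2}\le Cd^4$ and the claim is immediate.

Otherwise $\rho>1$, which forces $|a|<\|b\|_1$. Then (S.3) gives $|\bar c|\le T$ and $\gamma r^2\le d$, so $r\le3$. The matrix $V^{-1/2}\Sigma V^{-1/2}$ has trace at most $m$. Its quadratic form at the unit vector $V^{1/2}b/\sigma$ is at most $9/\sigma^2$. By the Hadamard and arithmetic–geometric mean inequalities, its determinant is at most $9e/\sigma^2\le Cd^3\chi^2$. This proves the claim.

Combining the claim with (S.15) and (S.17) gives

$$\log\operatorname{eff}(\xi)\ge-C/\sqrt N-C(\log d)/d.$$

Since $N\le m$, the second term is absorbed by the first. ∎

### 1.5. Proof of Theorem 3.5

Constants may now depend on $\kappa$, $P$ and $\varepsilon$.

(i) Under $Q_p$ with $p=\mu^\pm$, the variable $\log(dQ_p/dP^m)$ is a sum of independent bounded terms. By Lemma S.1 its mean is $J+O(\sqrt m)$. Hoeffding's inequality gives $Q_p(\Lambda>1)\le e^{-m/C}$.

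By Lemma S.2, a row is therefore accepted with probability at least $m^{-11}e^{-J-\varepsilon m/2}$. Its law given acceptance is within $e^{-m/C}$, in total variation, of the law produced by the original Step 4. On an infinite sequence of rows, the scan yields i.i.d. rows, and the expected number examined before the $k$th acceptance is $o(n)$. By Markov's inequality, the scan finishes within $n$ rows with probability tending to one.

For an accepted row, put $X=\Psi(c)(M^*)^{-1/2}ff^T(M^*)^{-1/2}$. By (3.1), $0\preceq X\preceq dI$. By (S.11)–(S.13), $EX\succeq\lambda I$ with $\lambda=1-o(1)$. The matrix Chernoff inequality [22] states that the average of $k$ independent copies fails to dominate $(1-\eta)\lambda I$ with probability at most

$$d\exp\{-\eta^2k\lambda/(2d)\}.$$

This tends to zero for every fixed $\eta\in(0,1)$, which proves (i).

(ii) Choose $A_j$ and $B_j$ so that $A_j\pm B_j=\log\{(1\pm\mu_j)/(2P_\pm)\}$. These numbers are bounded, and $J=\sum_j(A_j+B_j\mu_j)$. For a constant $A$, put

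$$\psi(z)=\sum_j\{A_j+B_jz_j-A(1-z_j^2)\}=J+B^T(z-\mu)-A\sum_j(1-z_j^2).$$

In each factor of $Ee^{\psi(z)}$, the two atoms of $P$ together contribute exactly one. The rest tends to zero as $A\to\infty$, uniformly in $j$ and $m$. Fix $A$ so that $Ee^{\psi(z)}\le e^{\varepsilon m/4}$.

Call a row good if $\psi(z)\ge J-\varepsilon m/2$. The expected number of good rows is at most

$$ne^{-J+3\varepsilon m/4}\le ke^{-\varepsilon m/4}.$$

So, with probability tending to one, there are at most $ke^{-\varepsilon m/8}$ of them.

Suppose that subdata $\xi$ have $\operatorname{eff}(\xi)\ge1-\eta$, where $\eta\le1/2$, and let $\nu\propto\Psi\xi$. By (3.5) and Lemma S.1,

$$E_\xi\Psi\ge\operatorname{tr}M(\xi)/d\ge U^{1/d}/2\ge1/C .$$

By (3.2), $E_\xi\Gamma\le2\eta d$ and $\max_i\omega_i\le2+4\eta d$. Consequently

$$E_\nu\sum_j(1-z_j^2)\le C\eta d,\qquad E_\nu\{B^T(z-\mu)\}^2\le C(1+\eta d)B^T\Sigma B\le C(1+\eta d)m .$$

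For a small fixed $\eta$ and large $m$, it follows that $E_\nu\psi\ge J-\varepsilon m/4$. Since $\psi\le J+Cm$, the good rows have $\nu$-measure at least $1/C$. As $E_\xi\Psi\ge1/C$, they also have $\xi$-measure at least $1/C$. The subdata thus contain at least $k/C$ good rows, which contradicts the count above for large $m$. ∎
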